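# Regularized Unconstrained Weakly Submodular Maximization: The Optimal Bound on Every Run with Near-Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider maximizing $h=f-c$, where $f$ is monotone and $\gamma$-weakly submodular and $c$ is a modular cost. Write $F=f(\mathrm{OPT})$ and $C=c(\mathrm{OPT})$, and suppose $0<C<\gamma F$. We give an algorithm that makes $O(\frac n\gamma\log^2\frac{n}{\gamma\epsilon})$ oracle calls in expectation and, on every run, returns a set $\tilde S$ with
$$h(\tilde S)\ \ge\ \min\Big\{F-\frac C\gamma-\frac C\gamma\ln\frac{\gamma F}{C},\ (1-\epsilon)F\Big\}.$$
The first term is attained with no error whenever $C\ge\epsilon F$, and we prove that it is optimal for subexponentially many queries. Compared with the theorem of Zhu, Basu and Pavan (2024), the bound is larger by a factor of at least $1/\gamma$, up to the cap $(1-\epsilon)F$, and the dependence on $1/\epsilon$ is polylogarithmic. A second algorithm meets or exceeds their bound for all $\gamma$ and $\epsilon$ with $O(n/\epsilon)$ expected queries, without knowing $\gamma$. For submodular $f$ it has a deterministic version.

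## 1 Introduction

Many selection tasks, such as choosing seed users in a network or measurements in an experiment, trade the utility of a set against its price. The utility is often only approximately submodular, and evaluating it is usually the main expense.

**Driving Problem.** Given a monotone $\gamma$-weakly submodular $f$ and a modular cost $c$ on $n$ elements, *Regularized Unconstrained Weakly Submodular Maximization* (RUWSM) asks for a set maximizing the profit $h=f-c$.

**Hardness.** The profit can be negative, and no constant multiplicative ratio is achievable efficiently. Guarantees are therefore stated in terms of $F=f(\mathrm{OPT})$ and $C=c(\mathrm{OPT})$. Our benchmark is
$$\Phi_\gamma(F,C)=\sup_{t\ge0}\big[(1-e^{-\gamma t})F-tC\big]=\begin{cases}F-\frac C\gamma-\frac C\gamma\ln\frac{\gamma F}{C},&0<C<\gamma F,\\ 0,&C\ge\gamma F.\end{cases}$$

**Randomized vs. Deterministic Algorithms.** A bound in expectation promises nothing about the particular set returned. Our algorithms are *zero-error*: their bounds hold for every outcome of the coins, and only the number of queries is measured in expectation.

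**State of the Art Algorithms.** The UDG algorithm of Harshaw et al. (2019) obtains the $t=1$ term of $\Phi_\gamma$ in expectation with $O(n)$ queries. For submodular $f$, the ROI algorithm of Jin et al. (2021) obtains $\Phi_1$ with $O(n^2)$ queries. Zhu et al. (2024) extend ROI to $\gamma<1$. Their main theorem states that a deterministic algorithm, UP, obtains
$$\gamma(1-\epsilon)F-C-\frac{C}{\gamma(1-\epsilon)}\ln\frac FC \tag{1}$$
with $O(\frac n\epsilon\log\frac n{\gamma\epsilon})$ queries. Its proof uses diminishing returns, which weak submodularity does not provide. Appendix B shows that UP can violate (1) for every $\gamma<1$.

This leaves the following question: *can the best possible bound be guaranteed on every run with nearly linearly many queries?*

**Table 1.** Guarantees for RUWSM. A dagger marks an expected query count.

| Algorithm | Bound | Queries | $\gamma<1$? | Every run? |
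|---|---|---|---|---|
| UDG | $(1-e^{-\gamma})F-C$ | $O(n)$ | Yes | No |
| ROI | $\Phi_1$ | $O(n^2)$ | No | Yes |
| Extended ROI | (1) with $\epsilon=0$ | $O(n^2)$ | Yes | Yes |
| UP | (1) | $O(\frac n\epsilon\log\frac n{\gamma\epsilon})$ | See App. B | Yes |
| Theorem 1 | $\min\{\Phi_\gamma,(1-\epsilon)F\}$ | $O(\frac n\gamma\log^2\frac n{\gamma\epsilon})^\dagger$ | Yes | Yes |
| Theorem 7(a) | $\max\{\gamma(\Phi_\gamma-\epsilon F),\ \Phi_\gamma-\frac\epsilon\gamma F\}$ | $O(n/\epsilon)^\dagger$ | Yes | Yes |
| Theorem 7(b) | $\Phi_1-\epsilon F$ | $n/\epsilon$ | No | Yes |

**Our Contributions.** Theorem 1 attains $\Phi_\gamma$ on every run. Even for $\gamma=1$, we know of no earlier subquadratic algorithm that guarantees the exact ROI bound on every run. Theorem 7 has no dependence on $\gamma$ in its query count, and it improves on UP in both bound and queries. Theorem 9 shows that $\Phi_\gamma$ is optimal for every $\gamma$ and every ratio $C/F$.

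For example, take $\gamma=1/2$ and $C=F/10$. Then (1) is negative, UDG gives about $0.29F$ in expectation, and $\Phi_\gamma\approx0.48F$.

### 1.1 Related Works

The submodularity ratio is due to Das and Kempe (2011). Decreasing thresholds (Badanidiyuru and Vondrák, 2014) and sampling (Mirzasoleiman et al., 2015) are the standard ways to accelerate greedy, and we use both. For submodular $f$ under a cardinality constraint, $O(n/\epsilon)$ deterministic queries give ratio $1-1/e-\epsilon$ (Kuhnle, 2021; Li et al., 2022). Jiang et al. (2026) show that the exact ratio $1-1/e$ needs $\Omega(n^{4/3})$ deterministic queries. They also observe that sampling attains it in expectation, using the slack created by discrete steps. Lemma 4 uses slack of the same kind.

**Regularized Submodular Maximization.** Gradually increasing the weight of $f$ against $c$ is the distortion idea of Feldman (2021) and Harshaw et al. (2019). For $\gamma=1$, Deng et al. (2024) show that distorted greedy achieves all terms $t\in[0,1]$ of $\Phi_1$ at once, up to a lower-order error. Running UDG for more steps yields the other terms of $\Phi_\gamma$ in expectation. The formula for $\Phi_\gamma$ is thus a natural extension of earlier work, and our contribution is to attain it with certainty and few queries. Bounding the optimum by the marginal gains at one set goes back to Nemhauser et al. (1978), and Leskovec et al. (2007) use it as a certificate.

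## 2 Preliminaries

**Notations.** The ground set $V$ has $n\ge2$ elements. The function $f$ is monotone with $f(\emptyset)=0$, and all costs $c(u)$ are positive. We write $f(T\mid S)=f(S\cup T)-f(S)$ and $x^+=\max\{x,0\}$.

**Definition 1.** For $\gamma\in(0,1]$, $f$ is *$\gamma$-weakly submodular* if $\sum_{u\in T\setminus S}f(u\mid S)\ge\gamma f(T\mid S)$ for all $S,T\subseteq V$.

For $\lambda\in(0,1]$ and $X\subseteq V$, define
$$r_\lambda(X)=\sum_{u\in V}\big(\lambda f(u\mid X)-c(u)\big)^+,\qquad U(X,\lambda)=f(X)+\frac{r_\lambda(X)}{\gamma\lambda}.$$

**Definition 2.** A *$\lambda$-step* from $X$ draws $u\in V$ uniformly. Its *gain* is $\Delta=(\lambda f(u\mid X)-c(u))^+$, and it adds $u$ to $X$ if $\Delta>0$.

Thus $0\le\Delta\le r_\lambda(X)$ and $\mathbb E\Delta=r_\lambda(X)/n$.

**Definition 3.** A *curve* is a function $\ell(\lambda)=a-b(1/\lambda-1)$ on $(0,1]$, with $a,b\in\mathbb R$. It is *valid* if $\ell(\lambda)\le U(X,\lambda)$ for all $X$ and $\lambda$. The *area* of a function $q$ on $(0,1]$ is $A(q)=\int_0^1q^+$.

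The function $F-C/(\gamma\lambda)$ is a curve. Direct integration shows that its area is $\Phi_\gamma(F,C)$.

**Oracles.** As in the earlier work, complexity means the number of value queries to $f$. Computation on real numbers is exact. Once $f(X)$ is known, a step costs one query and $r_\lambda(X)$ costs at most $n$.

## 3 The Algorithms and Approximation Results

### 3.1 Overview and Techniques

**Traditional Threshold Algorithms.** These methods pay for a pass over $V$ at each threshold, so precision $\epsilon$ costs about $1/\epsilon$ passes. They also treat old marginal gains as upper bounds on current ones, which is unsound when $\gamma<1$.

**Our Algorithm.** Every comparison set defines a valid curve whose area is the profit we must reach. We maintain a set $R$ of candidate curves whose area we have not yet exceeded and which have not been shown invalid. A subroutine, Chase, follows the upper envelope of $R$ from a small distance below. It returns either a profitable set or a *cut*, which is a pair $(X,\lambda)$ proving some candidates invalid.

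If Chase is slow and finds no cut, it accumulates gains that pay for doubling its distance from the envelope. Curves have only two parameters, so a packing argument shows that a constant number of calls halves the remaining gap.

Candidates are processed in *windows* according to the position of their root. For the window with parameter $L>0$, put
$$I=[e^{-L},1],\qquad m_0=1-e^{-L},\qquad m_1=L-m_0,\qquad w(\lambda)=\frac1{m_0}+\frac{1/\lambda-1}{m_1}.$$

**Algorithm 1: CertifiedProfit$(f,c,\gamma,\epsilon)$**

1. Let $\tilde S$ be the most profitable of $\emptyset$ and the singletons. Set $H_0=h(\tilde S)$ and $M=nH_0/\gamma$. If $H_0=0$, return $\tilde S$.
2. For each $L=2^i\gamma/n$ with $i=1,2,\dots$ and $L<4\ln(2/\epsilon)$:
   - Set $\xi=e^{-L}H_0/(2n)$.
   - Let $R$ be the set of curves with $\ell(e^{-L})\le0\le\ell(e^{-L/2})$, $\ell(1)\le M$ and $A(\ell)\ge h(\tilde S)$.
   - While $R\ne\emptyset$:
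     - Set $q(\lambda)=\max_{\ell\in R}\ell(\lambda)$ and $g=\max\{\xi,\ A(q)-h(\tilde S)\}$. Call Chase$(q,g/4)$.
     - If it returns a set $X$, replace $\tilde S$ by $X$ if $X$ is more profitable. Then delete from $R$ all curves with $A(\ell)<h(\tilde S)$.
     - If it returns a cut $(X,\lambda)$, delete from $R$ all curves with $\ell(\lambda)>U(X,\lambda)$.
3. Return $\tilde S$.

**Algorithm 2: Chase$(q,\delta)$**

1. Set $X=\emptyset$ and $G=0$.
2. While $f(X)<q(1)-\delta w(1)$:
   - Let $\lambda$ solve $q(\lambda)-\delta w(\lambda)=f(X)$.
   - With probability $1/n$, compute $U(X,\lambda)$ and, if $U(X,\lambda)<q(\lambda)-\frac\delta2w(\lambda)$, return the cut $(X,\lambda)$.
   - Take a $\lambda$-step from $X$ and add its gain to $G$.
   - If $G\ge5\delta$, double $\delta$ and reset $G$ to $0$.
3. Return the set $X$.

These procedures are well defined. Curves in $R$ satisfy $0\le a\le M$ and $0\le b\le M/(e^{L/2}-1)$, and all constraints on $R$ are closed, so $R$ is compact. Hence $q$ is continuous, nondecreasing, at most $M$, and nonpositive on $(0,e^{-L}]$. Since $w$ is positive and strictly decreasing, the equation for $\lambda$ has a unique solution, which lies in $(e^{-L},1)$. Maintaining $R$ takes no queries.

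**Theorem 1.** *Let $f$ be monotone and $\gamma$-weakly submodular, and let $\epsilon\in(0,1)$. Algorithm 1 makes $O(\frac n\gamma\log^2\frac n{\gamma\epsilon})$ queries in expectation. Its output always satisfies*
$$h(\tilde S)\ge\min\big\{\Phi_\gamma(f(O),c(O)),\ (1-\epsilon)f(O)\big\}\qquad\text{for every }O\subseteq V.$$

Since $\Phi_\gamma(F,C)\le(F-C)^+$, this bound is always at least $(1-\epsilon)\Phi_\gamma$, and it equals $\Phi_\gamma$ when $c(O)\ge\epsilon f(O)$. Any $\epsilon\le\min_u c(u)/f(V)$ gives exactly $\Phi_\gamma$ for all $O$.

### 3.2 Theoretical Analysis of Theorem 1

Lemma 2 gives correctness. Lemma 3 relates area to distance between curves. Lemmas 4 and 5 use it to measure the progress made by the two outcomes of Chase, and Lemma 6 converts that progress into a query bound.

#### 3.2.1 Useful Lemmas

**Lemma 2.** *For every $O\subseteq V$ and $C\ge c(O)$, the curve $f(O)-C/(\gamma\lambda)$ is valid.*

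*Proof.* By monotonicity and Definition 1,
$$\gamma\lambda\big(f(O)-f(X)\big)\le\sum_{u\in O\setminus X}\lambda f(u\mid X)\le r_\lambda(X)+C.$$
Divide by $\gamma\lambda$. ∎

For the next three lemmas, fix a window $L$. Give the space of curves the norm $\|\ell\|=\max\{|a|m_0,|b|m_1\}$.

**Lemma 3.** *We have $\int_Iw=2$ and $\lambda w(\lambda)\ge1/L$. Every curve satisfies*
$$|\ell(\lambda)|\le\|\ell\|\,w(\lambda)\qquad\text{and}\qquad\|\ell\|\le8\int_{e^{-L/2}}^1|\ell|.$$

*Proof.* We have $m_0=\int_I1\,d\lambda$ and $m_1=\int_I(1/\lambda-1)\,d\lambda$, so $\int_Iw=2$. Both numbers are at most $L$, so $\lambda w(\lambda)=\lambda/m_0+(1-\lambda)/m_1\ge1/L$. The pointwise bound is the triangle inequality.

Let $J$ be the last integral, and let $m_0',m_1'$ be the values of $m_0,m_1$ for $L/2$. Substituting $s=1/\lambda-1$ gives
$$J=\int_0^\infty|a-bs|\,\rho(s)\,ds,\qquad \rho(s)=(1+s)^{-2}\,\mathbf 1[s\le e^{L/2}-1].$$
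For every $y>0$,
$$\int_0^y|a-bs|\,ds\ge\frac{|b|y^2}4=\frac{|b|}2\int_0^ys\,ds.$$
As $\rho$ is nonincreasing, it is a nonnegative mixture of indicators of intervals $[0,y]$. Hence $|b|m_1'\le2J$, and then $|a|m_0'\le J+|b|m_1'\le3J$.

Finally, $1-e^{-2x}\le2(1-e^{-x})$ gives $m_0\le2m_0'$ and $m_1=2\int_0^{L/2}(1-e^{-2x})\,dx\le4m_1'$. So $\|\ell\|\le8J$. ∎

**Lemma 4.** *Suppose a call made by Algorithm 1 returns a set $X$. Then $h(X)\ge A(q)-g/2$. If the call doubled $\delta$, or if $g=\xi$, then $R$ becomes empty.*

*Proof.* Let $\delta_0=g/4$, and track the potential
$$P=\int_0^1\max\{q(s)-\delta w(s),\ f(X)\}\,ds-c(X).$$
Outside $I$ the integrand equals $f(X)$. By Lemma 3, initially $P\ge A(q)-2\delta_0$. At termination $P=h(X)$.

When a $\lambda$-step adds $u$, the integrand rises by $f(u\mid X)$ on $(0,\lambda]$ and falls nowhere. So $P$ rises by at least the gain of the step. Doubling $\delta$ lowers $P$ by at most $2\delta$, and it happens only after gains of at least $5\delta$ at that value of $\delta$. This proves the first claim. If a doubling occurred, it also gives $h(X)\ge A(q)+\delta_0$, which exceeds the area of every curve in $R$.

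Now suppose that $g=\xi$ and no doubling occurred. Let $\emptyset=X_0,\dots,X_k=X$ be the distinct sets visited, so $k\le n$. Let $\lambda_i$ be the parameter at which the $i$-th element was added, and put $\lambda_{k+1}=1$. The $\lambda_i$ are increasing. The $i$-th element costs at most $\lambda_i(f(X_i)-f(X_{i-1}))$, so summation by parts gives
$$h(X)\ge\sum_{i=1}^k(\lambda_{i+1}-\lambda_i)f(X_i).\tag{2}$$

Fix $\ell\in R$. Put $\theta=e^{-L}/(2n)$, and let $\bar\ell=\ell-\delta_0w$, which is a curve with coefficients $\bar a$ and $\bar b>0$. Since $A(\ell)\ge H_0$ and $2\delta_0=\theta H_0/2$,
$$A(\bar\ell)\ge A(\ell)-2\delta_0\ge(1-\theta/2)A(\ell)>0.$$
In particular $k\ge1$, and $\bar\ell$ has a root $\mu<1$. The choice of $\lambda$ and the stopping rule give $f(X_i)\ge\bar\ell(\lambda_{i+1})$ for $0\le i\le k$. The case $i=0$ shows that $\mu\ge\lambda_1>e^{-L}$.

Let $d_i$ be the length of $[\lambda_i,\lambda_{i+1}]\cap[\mu,1]$, so that $\sum_id_i=1-\mu$. The slope of $\bar\ell$ is at least $\bar b$. Therefore (2) and the Cauchy–Schwarz inequality yield
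$$h(X)\ge\sum_{i=1}^kd_i\,\bar\ell(\lambda_{i+1})\ge A(\bar\ell)+\frac{\bar b}2\sum_{i=1}^kd_i^2\ge A(\bar\ell)+\frac{\bar b(1-\mu)^2}{2n}.$$
Also $A(\bar\ell)\le\bar a(1-\mu)=\bar b(1-\mu)^2/\mu$. It follows that
$$h(X)\ge(1+\theta)A(\bar\ell)\ge(1+\theta)(1-\theta/2)A(\ell)>A(\ell),$$
so $\ell$ is deleted. ∎

**Lemma 5.** *At the start of each call, $R$ has diameter at most $16g$. Suppose the call returns a cut $(X,\lambda)$ with final parameter $\delta$, and let $\ell^*\in R$ attain $q(\lambda)$. Then every curve remaining in $R$ is at distance greater than $\delta/2\ge g/8$ from $\ell^*$.*

*Proof.* Each $\ell\in R$ satisfies $\ell^+\le q^+$ and $A(q)-A(\ell)\le g$. So $\int_0^1|\ell_1^+-\ell_2^+|\le2g$ for $\ell_1,\ell_2\in R$. Both curves are nonnegative on $[e^{-L/2},1]$, and Lemma 3 gives $\|\ell_1-\ell_2\|\le16g$.

A curve $\ell$ that survives the cut has $\ell(\lambda)\le U(X,\lambda)<\ell^*(\lambda)-\frac\delta2w(\lambda)$. Now apply the pointwise bound of Lemma 3 to $\ell^*-\ell$. ∎

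#### 3.2.2 Proof of Theorem 1

Fix $O$ and put $F=f(O)$. The output has nonnegative profit, so we may assume $c(O)<\gamma F$. Set
$$C=\max\{c(O),\ \gamma\epsilon^2F/4\},\qquad\ell(\lambda)=F-\frac C{\gamma\lambda}.$$
The root of $\ell$ is $\mu=C/(\gamma F)\in[\epsilon^2/4,1)$. If $C=c(O)$, then $A(\ell)=\Phi_\gamma(F,c(O))$. Otherwise $\mu=\epsilon^2/4$, and
$$A(\ell)=F\big(1-\mu-\mu\ln(1/\mu)\big)\ge F(1-2\sqrt\mu)=(1-\epsilon)F.$$
It therefore suffices to show that $h(\tilde S)\ge A(\ell)$.

By Lemma 2, $\ell$ is valid. Hence $0<\ell(1)\le U(\emptyset,1)\le nH_0/\gamma=M$, and in particular $H_0>0$.

**Case 1: $\ln(1/\mu)\le\gamma/n$.** Then $A(\ell)\le(1-\mu)\ell(1)\le\gamma M/n=H_0\le h(\tilde S)$.

**Case 2: $\ln(1/\mu)>\gamma/n$.** Since $\ln(1/\mu)\le2\ln(2/\epsilon)$, the algorithm processes a window with $L/2<\ln(1/\mu)\le L$. When that window begins, either $A(\ell)<h(\tilde S)$ already, or $\ell\in R$. No cut deletes a valid curve, and the window ends with $R$ empty. So $A(\ell)<h(\tilde S)$ when it ends.

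This proves the approximation bound. The next lemma completes the proof, and it also implies termination with probability one.

**Lemma 6.** *Algorithm 1 makes $O(\frac n\gamma\log^2\frac n{\gamma\epsilon})$ queries in expectation.*

*Proof.* Fix a window, and let $K=\log_2(M/\xi)=O(\log(n/\gamma)+L)$.

*Calls.* The value $g$ never increases within the window and lies in $[\xi,M]$. Group the calls according to the dyadic interval $(\Gamma/2,\Gamma]$ containing $g$. There are $O(K)$ groups.

By Lemma 4, returning a set either ends the window or reduces $g$ to at most $\max\{\xi,g/2\}$, and it ends the window if $g=\xi$. So at most two calls in a group return sets.

Consider the curves $\ell^*$ associated with the cuts in a group. By Lemma 5, they lie in a set of diameter at most $16\Gamma$ and are pairwise more than $\Gamma/16$ apart. Our norm is a maximum norm in two coordinates, so there are at most $256^2$ of them. The window thus has $O(K)$ calls.

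*Stages.* A *stage* is a maximal sequence of iterations within one call that start with the same $\delta$. After seven doublings we have $\delta\ge32g$, and then either outcome empties $R$, by Lemmas 4 and 5. So every call except the last has at most seven stages. An iteration starts only if $\delta\le\delta w(1)<q(1)\le M$, so the last call has $O(K)$ stages. Every execution of the window therefore has $O(K)$ stages.

*Iterations.* Give an iteration score $1$ if it returns a cut, and score $\min\{\Delta/(5\delta),1\}$ otherwise. The scores in a stage sum to at most $2$. Condition on the history before an iteration. Since $q(\lambda)=f(X)+\delta w(\lambda)$, the cut condition is equivalent to
$$r_\lambda(X)<\gamma\delta\lambda w(\lambda)/2.$$
If this holds, the expected score is at least $1/n$. If it fails, Lemma 3 gives $r_\lambda(X)\ge\gamma\delta/(2L)$. By subadditivity of $x\mapsto\min\{x,1\}$, the expected score is then at least
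$$\frac1n\min\Big\{\frac{r_\lambda(X)}{5\delta},1\Big\}\ge\frac1{n(1+10L/\gamma)}.$$
The total score is always $O(K)$, so the expected number of iterations is $O(nK(1+L/\gamma))$. Each iteration uses at most two queries in conditional expectation.

*Windows.* Put $\Lambda=\log\frac n{\gamma\epsilon}$. There are $O(\Lambda)$ windows, each with $K=O(\Lambda)$. Their parameters $L$ form a geometric sequence with sum $O(\Lambda)$. The total is $O(n\Lambda^2/\gamma)$. ∎

### 3.3 Linear Queries without Knowledge of $\gamma$

At moderate precision, a fixed schedule of thresholds suffices. Each phase is certified by comparing two independent runs. Write $h_\lambda=\lambda f-c$.

**Algorithm 3: FastProfit$(f,c,\epsilon)$**

1. Set $N=\lceil1/\epsilon\rceil$, $\eta=1/N$, $\lambda_j=j\eta$ and $S_0=\emptyset$.
2. For $j=1,\dots,N-1$, repeat the following trial until it succeeds:
   - Obtain $X$ from $S_{j-1}$ by taking $8n$ $\lambda_j$-steps.
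   - Independently obtain $T$ from $S_{j-1}$ by taking $\tau$ $\lambda_j$-steps, with $\tau$ uniform in $\{0,\dots,8n-1\}$.
   - The trial succeeds, and sets $S_j=X$, if
$$h_{\lambda_{j+1}}(X)-h_{\lambda_j}(S_{j-1})\ge\eta f(T)+r_{\lambda_j}(T).\tag{3}$$
3. Return $\tilde S=S_{N-1}$.

The *deterministic version* replaces the trials of phase $j$ by one scan of $V$. Starting from $X=S_{j-1}$, it adds each $u$ with $\lambda_jf(u\mid X)>c(u)$, and then sets $S_j=X$.

**Theorem 7.** *Let $\epsilon\in(0,1)$. For any $O\subseteq V$, write $F=f(O)$ and $C=c(O)$.*

*(a) If $f$ is $\gamma$-weakly submodular, Algorithm 3 makes at most $68n/\epsilon$ queries in expectation, and always*
$$h(\tilde S)\ge\max\Big\{0,\ \gamma\big(\Phi_\gamma(F,C)-\epsilon F\big),\ \Phi_\gamma(F,C)-\frac\epsilon\gamma F\Big\}.$$

*(b) If $f$ is submodular, the deterministic version makes at most $n/\epsilon$ queries, and $h(\tilde S)\ge\Phi_1(F,C)-\epsilon F$.*

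For $O=\mathrm{OPT}$, the bound (1) can be positive only if $C<\gamma F$. In that case the middle term of (a) equals $\gamma(1-\epsilon)F-C-C\ln(\gamma F/C)$, which is strictly larger than (1).

**Lemma 8.** *Each trial succeeds with probability at least $1/4$.*

*Proof.* Let $X_0,\dots,X_{8n}$ be the sets of the first run. Let $\Delta_t$ be the gain of the step from $X_t$, and put $r_t=r_{\lambda_j}(X_t)$ and $B_t=\eta f(X_t)+r_t$. The left side of (3) is
$$D=\eta f(X_{8n})+\sum_t\Delta_t.$$
Let $B$ be the value of $B_t$ at an independent uniform time $t<8n$. The right side of (3), which we call $B'$, has the same law as $B$ and is independent of $(D,B)$.

Fix a real number $x$. Call a time $t<8n$ *active* if $B_t\ge x$, $r_t>0$, and the sum of $\Delta_s/r_s$ over earlier active times is less than $1$. Whether $t$ is active is determined before step $t$. At an active time, $\Delta_t/r_t$ lies in $[0,1]$ and has conditional mean $1/n$. These ratios sum to at most $2$, so the expected number of active times is at most $2n$.

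Suppose $D<x$, and put $y=x-\eta f(X_{8n})$, so that $y>\sum_s\Delta_s\ge0$. By monotonicity, every $t$ with $B_t\ge x$ has $r_t\ge y$. The ratios at active times therefore sum to less than $1$, and every $t$ with $B_t\ge x$ is active. Hence
$$\Pr[D<x\le B]\le\frac{2n}{8n}=\frac14.$$
Thus $\Pr[D<x]\le\Pr[B<x]+\frac14$ for every $x$. Taking $x=B'$ and using symmetry gives
$$\Pr[D<B']\le\Pr[B<B']+\tfrac14\le\tfrac34.\qquad∎$$

*Proof of Theorem 7.* There are fewer than $1/\epsilon$ phases. A trial costs at most $17n$ queries and a scan at most $n$. With Lemma 8, this gives both query bounds.

Let $\ell(\lambda)=F-C/(\gamma\lambda)$ and $D_j=h_{\lambda_{j+1}}(S_j)-h_{\lambda_j}(S_{j-1})$. These terms telescope to $\sum_jD_j=h(\tilde S)$. Since $\ell^+$ is nondecreasing and at most $F$,
$$\eta\sum_{j=1}^{N-1}\ell^+(\lambda_j)\ge\Phi_\gamma(F,C)-\eta F.\tag{4}$$

(a) By (3) and Lemma 2,
$$D_j\ge\eta\min\{1,\gamma j\}\,U(T,\lambda_j)\ge\eta\min\{1,\gamma j\}\,\ell^+(\lambda_j)\ge0.$$
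Each weight $\min\{1,\gamma j\}$ is at least $\gamma$, so (4) gives the middle bound. Alternatively, the weights reduce the left side of (4) by at most
$$\eta F\sum_{j\ge1}(1-\gamma j)^+\le\eta F\sum_{j\ge1}(1-\gamma)^j=\eta F(1/\gamma-1),$$
which gives the last bound.

(b) Here $\gamma=1$. Diminishing returns implies $r_{\lambda_j}(S_j)=0$ after the scan, so $f(S_j)\ge\ell^+(\lambda_j)$ by Lemma 2. The scan does not decrease $h_{\lambda_j}$, so $D_j\ge\eta f(S_j)$. Now apply (4). ∎

### 3.4 Optimality of the Bound

**Theorem 9.** *Fix $\gamma\in(0,1]$, $x\in(0,1)$, $\zeta>0$, and a randomized algorithm making $2^{o(n)}$ queries in expectation. There is a $\gamma$-weakly submodular instance with uniform costs such that $|f(\mathrm{OPT})-1|\le\zeta$ and $|c(\mathrm{OPT})-x|\le\zeta$, on which the algorithm's profit is at most $\Phi_\gamma(1,x)+\zeta$ with probability at least $1-\zeta$.*

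By continuity of $\Phi_\gamma$, no fixed positive multiple of $f(\mathrm{OPT})$ can be added to it at any ratio $C/F$. Jin et al. (2021) established tightness for $\gamma=1$. Our proof, in Appendix A, adapts the hidden-set construction that Harshaw et al. (2019) used for a cardinality constraint.

## 4 Conclusion

The function $\Phi_\gamma$ is the approximation threshold of RUWSM in the value oracle model, and it can be guaranteed on every run with nearly linearly many expected queries. Our results are theoretical, and we have not optimized the constants. We do not know whether Theorem 1 needs its logarithmic factors or its factor $1/\gamma$.

## Appendix A. Proof of Theorem 9

Fix a large integer $p$, and let the integer $d$ tend to infinity. Put $k=pd$, $B=1+(\ln p)/\gamma$ and $n=\lceil4eBp\rceil k$. Every element costs $x/k$. Choose $Z\subseteq V$ of size $k+d$ uniformly at random, and let $z(S)=(|S\cap Z|-d)^+$. Define
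$$f_0(S)=1-\Big(1-\frac\gamma k\Big)^{|S|-z(S)}\Big(1-\frac{z(S)}k\Big),\qquad f=\min\{f_0,\ 1-1/p\}.$$

**Weak submodularity.** Fix $S$, and write $z=z(S)$ and $\rho=1-f_0(S)$. If $z=k$, all gains at $S$ vanish. Otherwise an element outside $S$ has marginal gain $\rho/(k-z)$ if it raises $z$, and $\rho\gamma/k$ if it does not. Both values lie in $[0,1/k]$. If a set $T$ disjoint from $S$ raises $z$ by $i$, then
$$f_0(T\mid S)=\rho\Big[1-\Big(1-\frac\gamma k\Big)^{|T|-i}\Big(1-\frac i{k-z}\Big)\Big]\le\rho\Big[\frac{\gamma(|T|-i)}k+\frac i{k-z}\Big].$$
If $|S\cap Z|\ge d$, the right side is the sum of the individual marginal gains. Otherwise that sum is $\rho\gamma|T|/k$, while the right side is at most $\rho|T|/k$. So $f_0$ is monotone and $\gamma$-weakly submodular. Truncation preserves both properties, because $\sum_u\min\{y_u,y\}\ge\min\{\sum_uy_u,y\}$ for nonnegative numbers.

**The optimum.** Marginal gains are at most $1/k$, so $c(S)\ge xf(S)$ for every $S$. Also $h(\mathrm{OPT})\ge h(Z)\ge1-x-2/p$. Therefore
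$$1-\frac2{p(1-x)}\le f(\mathrm{OPT})\le1,\qquad xf(\mathrm{OPT})\le c(\mathrm{OPT})\le x+\frac2p.$$
For large $p$ these give the required estimates.

**Indistinguishability.** Let $\bar f(S)=\min\{1-(1-\gamma/k)^{|S|},\ 1-1/p\}$, which does not depend on $Z$. If $|S|\ge Bk$, then $f(S)=\bar f(S)=1-1/p$. For a fixed smaller $S$, the two values agree unless $|S\cap Z|>d$. That event has probability at most
$$\binom{|S|}{d}\Big(\frac{2k}n\Big)^d\le\Big(\frac{2eBpk}n\Big)^d\le2^{-d}.$$

Count the output as a query, and stop the algorithm after $\lfloor2^{d/2}\rfloor$ queries. Since $d=\Omega(n)$, Markov's inequality shows that this interrupts its run on $f$ with probability $o(1)$. A union bound along its run on $\bar f$ shows that the two stopped runs agree with probability $1-o(1)$.

So with probability $1-o(1)$, the profit is at most
$$\sup_{t\ge0}\big[1-(1-\gamma/k)^{kt}-xt\big],$$
which tends to $\Phi_\gamma(1,x)$. Averaging over $Z$ yields a fixed instance. ∎

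## Appendix B. UP on Weakly Submodular Functions

Line 7 of UP permanently discards every element whose recorded density is at most $\gamma$. Its analysis assumes that this density cannot later increase.

**Proposition 10.** *For all $\gamma,\epsilon\in(0,1)$, UP violates (1) on some $\gamma$-weakly submodular instance.*

The example uses two complementary classes of elements, as do the constructions of Elenberg et al. (2017) and Zhang et al. (2026) for other problems.

*Proof.* Split $V$ into equal halves $V_1,V_2$. Put $\sigma=1-\gamma$, take $0<\rho\le\gamma/4$, and define
$$f(S)=-\ln\big((1-\rho)e^{-\sigma|S\cap V_1|}+\rho e^{-\sigma|S\cap V_2|}\big),\qquad c(u)=\rho\sigma/\gamma.$$
Let $\pi_1,\pi_2$ be the two summands at $S$, normalized to sum to one. For $T$ disjoint from $S$, Jensen's inequality gives $f(T\mid S)\le\sigma\sum_i\pi_i|T\cap V_i|$. For $u\in V_i\setminus S$,
$$f(u\mid S)=-\ln\big(1-\pi_i(1-e^{-\sigma})\big)\ge\pi_i(1-e^{-\sigma})\ge\gamma\sigma\pi_i.$$
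So $f$ is monotone and $\gamma$-weakly submodular.

Each $u\in V_2$ has $f(\{u\})\le\rho\sigma=\gamma c(u)$, so UP discards all of $V_2$ in its first iteration. Its profit is then at most $\ln(1/\rho)$.

On the other hand, $f(\mathrm{OPT})\ge h(V)\ge\sigma n/4$ and $c(\mathrm{OPT})/f(\mathrm{OPT})\le4\rho/\gamma$. For a sufficiently small constant $\rho$, the bound (1) therefore grows linearly in $n$. The same failure occurs if UP is given the exact submodularity ratio of $f$, which is at least $\gamma$. ∎

## References

- A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.
- A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- Y. Deng, A. Karbasi, V. Mirrokni, R. Paes Leme, G. Velegkas, and S. Zuo. Procurement auctions via approximately optimal submodular optimization. arXiv:2411.13513, 2024.
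- E. Elenberg, A. Dimakis, M. Feldman, and A. Karbasi. Streaming weak submodularity: Interpreting neural networks on the fly. *NeurIPS*, 2017.
- M. Feldman. Guess free maximization of submodular and linear sums. *Algorithmica*, 2021.
- C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.
- Z. Jiang, S. Chen, H. Zhang, W. Yang, and S. Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
- T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB* 14(10), 2021.
- A. Kuhnle. Quick streaming algorithms for maximization of monotone submodular functions in linear time. *AISTATS*, 2021.
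- J. Leskovec, A. Krause, C. Guestrin, C. Faloutsos, J. VanBriesen, and N. Glance. Cost-effective outbreak detection in networks. *KDD*, 2007.
- W. Li, M. Feldman, E. Kazemi, and A. Karbasi. Submodular maximization in clean linear time. *NeurIPS*, 2022.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák, and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
- Q. Zhang, S. Fu, S. Chen, C. Qian, and D. Tao. When weak submodularity meets matroids: How does standard greedy behave? arXiv:2610.26967, 2026.
- Y. Zhu, S. Basu, and A. Pavan. Regularized unconstrained weakly submodular maximization. *CIKM*, 2024. arXiv:2408.04620.
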